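# The Price of Arbitrary Phases in Two-Dimensional Line Spectral Estimation Against Spiky Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the phases are random, total-variation plus $\ell_1$ minimization recovers about $N/\log^2N$ separated sinusoids from $N=n^2$ samples containing as many randomly placed spikes. We determine, up to constants, what remains when the phases are arbitrary. With a large number $s\le N/4$ of randomly placed spikes, the number of recoverable sources is of order $N/\sqrt s$. Above this level, one explicit signal defeats every value of the regularization parameter. Below it, with high probability, all signals separated by a sufficiently large constant times $1/n$ are recovered, whatever the values of the spikes. The lower bound extends, up to a factor $\sqrt{\log(2N/s)}$, to all pairs of fixed convex penalties that depend only on magnitudes. We also obtain matching bounds for worst-case spike locations, randomly located sources, and random subsampling with a constant fraction of spikes.

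**Index Terms.** Line spectral estimation, spiky noise, total variation norm, convex optimization, lower bounds.

## I. Introduction

Line spectral estimation seeks the frequencies of a sum of $r$ sinusoids from finitely many samples. In radar and array processing, faulty or saturated sensors can replace some samples by unrelated values. Valiulahi, Haddadi and Amini [1] treat this problem on an $n\times n$ array by minimizing the total variation (TV) norm of the spectrum plus $\lambda$ times the $\ell_1$ norm of the noise. They build on the noiseless theory of [2] and the one-dimensional analysis of [3]. With $N=n^2$, $\lambda=1/n$ and separation $3.36/(n-1)$, they allow order $N/\log^2N$ sources and as many randomly placed spikes.

The signal model of [1] has random phases, and its proof applies Hoeffding's inequality to the phases of both sources and spikes. However, [1, Proposition IV.1] asserts that a dual certificate exists for every sign pattern. Whether random phases can be dispensed with is posed as an open question in [3, Section 2.3].

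For a fixed $\lambda$ there is an elementary obstruction, the Dirac comb of [4]. A comb of $r$ unit sources has TV norm $r$, while its samples have $\ell_1$ norm at most $N$. It is therefore not recovered when $r>\lambda N$, so that proposition fails once the comb has more than $n$ sources. This leaves the random-phase result intact. It does not tell us whether another $\lambda$, or another convex penalty, would do better.

Known guarantees for arbitrary phases are much weaker than those for random phases.

- On a frequency grid, coherence arguments require $rs\lesssim N$ for $s$ spikes [4], [5].
- With a small constant fraction of random spikes, Hankel matrix completion uses $O(r^2\log^3N)$ samples under incoherence conditions [6].
- For frequencies on a grid, Chen and De [7] tolerate any fraction below one half, using $r^2$ samples times logarithmic factors.

By contrast, $O(r\log^2N)$ samples suffice on a grid when the signs are random [8], [9].

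In this paper we find the exact order for the program of [1]. With $s\le N/4$ random spikes it is $r\sqrt s\asymp N$. With $m$ random samples, of which a fixed fraction below one half is corrupted, it is $m\asymp r^2\log(2N/m)$. Thus the quadratic dependence on $r$ is necessary for this program, and the logarithms disappear when $m\asymp N$. We also prove that, with all samples observed and a constant fraction corrupted, no fixed convex penalties depending only on magnitudes get past $r\asymp\sqrt N$.

The matching guarantee rests on a sampling inequality proved by repeated truncation. That idea is classical; see [10]. The closest recent work is [11], which combines repeated soft thresholding with Gaussian comparison to recover all sign patterns on a random support of linear size. It concerns a grid and has no spiky noise. For spikes and sines on a grid, with random supports and random phases, the exact linear threshold is found in [12].

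Section II describes the models and Section III states the results. Sections IV and V prove the lower bounds, and Section VI proves the guarantee. Section VII concludes. Three technical proofs are in the Appendix.

**Notation.** Let $J=\{1,\dots,n\}^2$ with $n\ge16$. For $f\in\mathbb T^2$, $|f|$ is the wrap-around $\ell_\infty$ distance to $0$. The lattice $\Lambda_a=(a^{-1}\mathbb Z/\mathbb Z)^2$ has $a^2$ points. For a measure $\mu$ and arrays $q,X\in\mathbb C^J$, put
$$(\mathcal F\mu)_k=\int e^{j2\pi k\cdot f}d\mu(f),\qquad \mathcal F^*q(f)=\sum_{k\in J}q_ke^{-j2\pi k\cdot f},\qquad \langle q,X\rangle=\operatorname{Re}\sum_k\bar q_kX_k .$$
Norms $\|\cdot\|_p$ of arrays are entrywise. The atomic norm is
$$\|X\|_{\mathcal A}=\min\{\|\nu\|_{\rm TV}:\mathcal F\nu=X\}=\max\{\langle q,X\rangle:\|\mathcal F^*q\|_\infty\le1\},$$
and $\|X\|_\infty\le\|X\|_{\mathcal A}$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\alpha$ and $\epsilon$ below, where these are present.

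## II. Problem Formulation

We observe
$$Y_k=(\mathcal F\mu)_k+Z_k,\qquad k\in O\subseteq J,$$
where the noise $Z$ is supported in $\Omega\subseteq O$. Set $\xi_k=1$ on $\Omega$, $\xi_k=-1$ on $O\setminus\Omega$, and $\xi_k=0$ elsewhere. We consider two noise models, each with a margin $M$ and a cost $\tau$.

* **Random noise.** Fix integers with $0<2s<m\le N$. Independently, each $k$ lies in $\Omega$ with probability $s/N$, lies in $O\setminus\Omega$ with probability $(m-s)/N$, and is otherwise unobserved. We assume that either $m=N$, as in [1], or $s\ge\alpha m$ for a fixed $\alpha\in(0,1/4]$. Put
$$M=m-2s,\qquad L=\log(2N/M),\qquad \tau=\sqrt{sL}.$$
In both cases $\mathbb E\xi_k=-M/N$ and $N\operatorname{Var}\xi_k\le s/\alpha$.
* **Worst-case noise.** Here $O=J$, and $\Omega$ is any set of at most $s$ entries, where $1\le s\le N$. Put $M=N$ and $\tau=s$.

**Definition II.1.** A finite set $T\subset\mathbb T^2$ is *separated* if $|f-f'|\ge\Delta_0/n$ for all distinct $f,f'\in T$. Here $\Delta_0\ge3$ is a numerical constant fixed in Appendix C.

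We also consider two source models, each with a cost $\rho$.

* **Arbitrary sources.** The measure $\mu$ has separated support with at most $r$ points. Put $\rho=r$.
* **Scattered sources.** A set $T_0$ contains each point of $\Lambda_n$ independently with probability $r/N$, independently of $\xi$. The measure $\mu$ has any separated support lying within distance $1/n$ of $T_0$. Put $\rho=\sqrt r$.

A pair $(\mu,Z)$ is *admissible* if it obeys the chosen models. Its amplitudes and noise values are unrestricted, may be zero, and may be chosen after the random sets are drawn.

## III. Limits of Robust Total Variation Minimization

The program of [1] is
$$\mathrm P_{\rm TN}:\quad\min_{\tilde\mu,\tilde Z}\ \|\tilde\mu\|_{\rm TV}+\lambda\|\tilde Z\|_1\quad\text{subject to}\quad \mathcal F\tilde\mu+\tilde Z=Y\ \text{ on }O.$$
Our first result is an example in which all sources are equal and all spikes are equal.

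**Theorem III.1.** *Consider random noise and let $\epsilon\in(0,1)$. There is $C=C(\alpha,\epsilon)$ with the following property. Suppose that $s\ge C$ and that $a\le n$ is a positive integer with*
$$r:=a^2\ge C(1+M/\tau).$$
*Let $\mu=-\sum_{f\in\Lambda_a}\delta_f$ and $Z=\mathbf 1_\Omega$. With probability at least $1-\epsilon$, there is no $\lambda>0$ for which $(\mu,Z)$ solves $\mathrm P_{\rm TN}$.*

For $m=N$ and $s\asymp N/\log^2N$, the example needs only $r\asymp n\log n$ sources, whereas random phases permit order $n^2/\log^2n$. Its separation $1/\sqrt r$ is far larger than $1/n$.

Changing the penalties gains little. Call a real-valued convex function $R$ of a measure *phase-blind* if $R(\mu)$ depends only on $|\mu|$. Define phase-blind convex functions $S$ on $\mathbb C^J$ in the same way. Examples include weighted TV and $\ell_1$ norms, group norms, sorted $\ell_1$ norms and Huber losses.

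**Theorem III.2.** *Consider random noise with $m=N$, and let $r=a^2$ for a positive integer $a\le n$. Let $R,S$ be phase-blind convex functions, which may depend on $n,r,s$ but not on $\Omega$ or the data. Suppose that, with probability at least $1/2$, every pair $(\mu,Z)$ with $\mu$ supported in a translate of $\Lambda_a$ and $Z$ supported in $\Omega$ is the unique solution of*
$$\min\ R(\tilde\mu)+S(\tilde Z)\quad\text{subject to}\quad\mathcal F\tilde\mu+\tilde Z=\mathcal F\mu+Z .$$
*Then, for a numerical constant $C$,*
$$r\le CN\sqrt{\frac{\log(2N/s)}{s}} .$$

The last theorem shows that the example is extremal, and gives the corresponding law for the other models.

**Theorem III.3.** *Take either noise model and either source model, with $1\le r\le cN$ for a sufficiently small numerical $c$.*

*(a) There are $c_1,C_1>0$, depending only on $\alpha$, such that outside an exceptional event every admissible pair is the unique solution of $\mathrm P_{\rm TN}$ for every*
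$$C_1\rho/M\le\lambda\le c_1/\tau .$$
*The exceptional event has probability at most $e^{-c_1\tau\min(1,M/s)}+e^{-c_1\sqrt r}$. The first term is present only for random noise, and the second only for scattered sources.*

*(b) For $\epsilon\in(0,1)$ there is $C=C(\alpha,\epsilon)$ such that, if $r,s\ge C$ and $\rho\tau\ge CM$, then with probability at least $1-\epsilon$ no $\lambda>0$ makes all admissible pairs solutions.*

The boundary is therefore $\rho\tau\asymp M$. When all samples are observed and $s\le N/4$, it reads as follows.

| | Worst-case noise | Random noise |
|---|---|---|
| Arbitrary sources | $rs\asymp N$ | $r\sqrt s\asymp N$ |
| Scattered sources | $s\sqrt r\asymp N$ | all $r\le cN$ are allowed |

For arbitrary sources and random noise, the general form is
$$r\asymp\frac{m-2s}{\sqrt{s\log\big(2N/(m-2s)\big)}} .$$
This holds as long as $s$ and the right side are large, including when the fraction of spikes approaches one half.

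## IV. Obstructions to the Dual Certificate

We first record that a certificate is necessary for optimality.

**Lemma IV.1.** *If $(\mu,Z)$ solves $\mathrm P_{\rm TN}$, there is an array $q$ supported in $O$ such that*
$$\|q\|_\infty\le1,\qquad q_k=\operatorname{sgn}Z_k\ \text{ if }Z_k\ne0,\qquad\|\mathcal F^*q\|_\infty\le1/\lambda,\qquad\lambda\langle q,\mathcal F\mu\rangle=\|\mu\|_{\rm TV}.$$

*Proof.* On $\mathbb C^O$ define the norm $\|X\|_O=\min\{\|\nu\|_{\rm TV}:\mathcal F\nu=X\text{ on }O\}$. The restriction $X$ of $\mathcal F\mu$ minimizes $\|X\|_O+\lambda\|Y-X\|_1$, and $\|X\|_O=\|\mu\|_{\rm TV}$. The subdifferential sum rule gives $q\in\partial\|Z\|_1$ with $\lambda q\in\partial\|X\|_O$. These are the stated conditions. ∎

Random spikes force the certificate to be large, however its free coefficients are chosen.

**Lemma IV.2** (Proof in Appendix A). *Consider random noise with $s\ge C$. With probability at least $1-\epsilon/2$, every $q$ supported in $O$ with $\|q\|_\infty\le1$ and $q=1$ on $\Omega$ satisfies*
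$$\|\mathcal F^*q\|_\infty\ge c\big(\sqrt s+\min(\tau,M)\big).\tag{1}$$

*Proof of Theorem III.1.* We have $\mathcal F\mu=-r\mathbf 1_H$, where $H=J\cap a\mathbb Z^2$ and $|H|\le N/r$. Suppose that $(\mu,Z)$ is a solution, and take $q$ from Lemma IV.1. Since $\operatorname{Re}q_k\ge\xi_k$ for every $k$,
$$\|\mathcal F^*q\|_\infty\le\frac1\lambda=-\sum_{k\in H}\operatorname{Re}q_k\le-\sum_{k\in H}\xi_k\le\frac Mr+C\sqrt{\frac sr}.$$
The last step holds with probability at least $1-\epsilon/2$ by Chebyshev's inequality. It contradicts (1) when $r$ is a large multiple of $1+M/\tau$. Neither event depends on $\lambda$. ∎

The example also defeats every relaxation that replaces $\|\cdot\|_{\mathcal A}$ by a norm lying between $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathcal A}$, such as the usual Toeplitz semidefinite relaxation. Such a norm assigns the same value $r$ to the comb and raises the cost of no competitor.

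*Proof of Theorem III.3(b).* Suppose that $\lambda$ makes all admissible pairs solutions. We bound $1/\lambda$ from both sides.

For random noise, the pair $(0,\mathbf 1_\Omega)$ shows that $1/\lambda$ is at least the right side of (1). For worst-case noise, let $b=\lceil n/\sqrt s\rceil$ and $H=J\cap b\mathbb Z^2$, so that $s/16\le|H|\le s$. If $q$ certifies $(0,\mathbf 1_H)$, the average of $\mathcal F^*q$ over $\Lambda_b$ is $|H|$. Hence $1/\lambda\ge\tau/16$.

Next let $\mu$ have $r'$ atoms of modulus one, and put $X=\mathcal F\mu$. Comparing $(\mu,-X\mathbf 1_\Omega)$ with $(0,X\mathbf 1_{O\setminus\Omega})$ gives
$$\frac{r'}\lambda\le-\sum_k\xi_k|X_k|\le\frac MN\|X\|_1+C\sqrt{\frac sN}\,\|X\|_2 .\tag{2}$$
For random noise and $\mu$ independent of $\xi$, the second step holds with probability at least $1-\epsilon/4$ by Chebyshev's inequality. For worst-case noise we take $\Omega=\emptyset$, and the last term is absent.

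For arbitrary sources, use the comb on $\Lambda_{\lfloor\sqrt r\rfloor}$. It is separated because $r\le cN$, and it satisfies $r'\ge r/4$, $\|X\|_1\le N$ and $\|X\|_2^2\le r'N$.

For scattered sources, use a maximal separated subset of $T_0$. It has $r'\ge|T_0|/(2\Delta_0+1)^2\ge cr$ points with probability at least $1-\epsilon/4$. Averaging over signs yields amplitudes with $\|X\|_2^2\le r'N$, and hence $\|X\|_1\le N\sqrt{r'}$.

In both cases (2) gives $1/\lambda\le CM/\rho+C\sqrt{s/r}$, with the last term present only for random noise. This contradicts the lower bounds on $1/\lambda$ when $r$ and $\rho\tau/M$ are large. ∎

## V. General Convex Penalties

We prove Theorem III.2. Recovering the combs forces $S$ to grow linearly along a typical set of spikes. On the other hand, suitably signed spikes have a cheap representation by sinusoids.

*Preliminaries.* We may assume that $s$ and $rs/N$ exceed a large constant, since otherwise the conclusion is immediate. Normalize $R(0)=S(0)=0$. Only finitely supported measures will be used. Each point of a disk is the midpoint of two boundary points, so $R$ and $S$ are nondecreasing in the magnitudes. The recession function
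$$R_\infty(\mu)=\lim_{t\to\infty}R(t\mu)/t\in[0,\infty]$$
is sublinear, nondecreasing in $|\mu|$, and at least $R(\mu)$.

Let $b\in[n,2n)$ be a multiple of $a$. The lattice $\Lambda_b$ is a union of $b^2/r$ translates of $\Lambda_a$. Among them, let $T$ maximize $R_\infty(\sum_{f\in T}\delta_f)$, and call the maximum $\kappa$.

Call $A\subseteq J$ *good* if the recovery property of the theorem holds with $A$ in place of $\Omega$. Subsets of good sets are good. For $k\notin A$ put
$$d(A,k)=S(\mathbf 1_{A\cup\{k\}})-S(\mathbf 1_A)\ge0.$$

*Step 1: every residue class contains costly spikes.* Fix a good set $A$ and a class $H=J\cap(u+a\mathbb Z^2)$. The samples $X$ of $\mu=\sum_{f\in T}e^{-j2\pi u\cdot f}\delta_f$ satisfy $|X|=r\mathbf 1_H$. Choose $Z$ with $|Z|=\mathbf 1_A$ and $Z=-X/r$ on $A\cap H$.

For $\eta=1/(rN)$, the pairs $(t\mu,Z)$ and $((t-\eta)\mu,Z+\eta X)$ produce the same data. Moreover, $|Z+\eta X|\le\mathbf 1_A+\eta r\mathbf 1_{H\setminus A}$ and $\eta r|H|\le1$. Optimality, monotonicity and convexity therefore give
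$$R(t\mu)-R((t-\eta)\mu)\le S(Z+\eta X)-S(Z)\le\eta r\sum_{k\in H\setminus A}d(A,k).$$
As $t\to\infty$, the left side tends to $\eta\kappa$. Thus $\kappa$ is finite and $\sum_{k\in H\setminus A}d(A,k)\ge\kappa/r$. This remains true if each term is truncated at $\kappa/r$. Summing over the $r$ classes gives
$$\sum_{k\notin A}\min\{d(A,k),\kappa/r\}\ge\kappa.\tag{3}$$

*Step 2: a good set of large cost.* Let $\ell=\lceil s/2\rceil$. We claim that some good set $A$ satisfies
$$|A|=\ell,\qquad S(\mathbf 1_A)\ge\kappa\ell/(2N).\tag{4}$$
Order $J$ uniformly at random as $k_1,k_2,\dots$, and let $A_i=\{k_1,\dots,k_i\}$. We may realize $\Omega$ as an initial segment of independent binomial length. Hence $A_\ell$ is good with probability at least $1/2-4/s$. This proves (4) if $\kappa=0$.

If $\kappa>0$, put $y_i=\min\{1,r\,d(A_{i-1},k_i)/\kappa\}$ when $A_{i-1}$ is good, and $y_i=1$ otherwise. By (3), the conditional mean of $y_i$ given the past is at least $r/N$. Since $e^{-y}\le1-0.6y$ on $[0,1]$, the exponential Markov inequality yields
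$$\mathbb P\Big\{\sum_{i\le\ell}y_i<\frac{\ell r}{2N}\Big\}\le e^{-\ell r/(10N)}<\frac14 .$$
So with positive probability $A_\ell$ is good and $\sum_{i\le\ell}y_i\ge\ell r/(2N)$. Telescoping proves (4).

*Step 3: a cheap spectral representation.* Spencer's theorem [13] states that any $\ell$ vectors in $[-1,1]^d$, with $d\ge\ell$, have a signed sum of $\ell_\infty$ norm at most $C\sqrt{\ell\log(2d/\ell)}$. Apply it to the real and imaginary parts of the characters on $\Lambda_b$. We obtain $Z$ with $|Z|=\mathbf 1_A$ and
$$\max_{f\in\Lambda_b}|\mathcal F^*Z(f)|\le B:=C\sqrt{s\log(2N/s)}.$$
Because $b\ge n$, the measure $\nu=b^{-2}\sum_{f\in\Lambda_b}\mathcal F^*Z(f)\,\delta_f$ satisfies $\mathcal F\nu=Z$. Unique recovery of $(0,Z)$ now implies
$$\frac{\kappa\ell}{2N}\le S(Z)<R(\nu)\le R_\infty(\nu)\le\frac B{b^2}\cdot\frac{b^2}r\,\kappa .$$
Consequently $\kappa>0$ and $r<2NB/\ell$, which proves the theorem. ∎

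This barrier is not caused by a lack of identifiability. When $a$ divides $n$, the proof uses only frequencies in $\Lambda_n$. Take $s=\lfloor N/10\rfloor$ and $r\le cN/\log^4N$. The restricted isometry theorem of [14] gives, with high probability, $\|D\mathbf 1_\Omega\|_2^2\le\|D\|_2^2/5$ for every sum $D$ of $2r$ such sinusoids. Two decompositions whose noise supports both have this property must coincide, because their difference $D$ is supported in the union of those supports.

## VI. The Matching Recovery Guarantee

Instead of constructing a certificate for each sign pattern, we prove two inequalities that hold for all perturbations. The first has no factor $\log N$.

**Proposition VI.1** (Proof in Appendix B). *Let $\xi_k$, $k\in J$, be i.i.d. with values in $\{-1,0,1\}$ and $N\operatorname{Var}\xi_k\le V$. Let $0<\gamma\le1$ and $t\ge C\sqrt{V\log(2/\gamma)}$. With probability at least $1-e^{-ct\min(1,\gamma N/V)}$,*
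$$\sum_k(\xi_k-\mathbb E\xi_k)|D_k|\le t\|D\|_{\mathcal A}+\gamma\|D\|_1\qquad\text{for all }D\in\mathbb C^J .$$

For a set $T$, put $\omega(f)=\min\{1,n^2\operatorname{dist}(f,T)^2\}$, with $\omega=1$ if $T$ is empty.

**Proposition VI.2** (Proof in Appendix C). *Let $r\le cN$. The following always holds for arbitrary sources, and holds with probability at least $1-e^{-c\sqrt r}$ for scattered sources. For every $\mu$ in the model, with support $T$, and every measure $\mu'$, the array $D=\mathcal F(\mu'-\mu)$ satisfies*
$$\|\mu'\|_{\rm TV}-\|\mu\|_{\rm TV}\ge c\Big(\|D\|_{\mathcal A}+\int\omega\,d|\mu'|\Big)-\frac{C\rho}N\|D\|_1.\tag{5}$$
*Moreover, $\mathcal F$ is injective on measures supported in $T$.*

*Proof of Theorem III.3(a).* For random noise, apply Proposition VI.1 with $V=s/\alpha$ and $\gamma=M/(2N)$. Since $\log(2/\gamma)\le2L$, with the stated probability we have
$$\sum_k\xi_k|D_k|\le C\tau\|D\|_{\mathcal A}-\frac M{2N}\|D\|_1\qquad\text{for all }D.\tag{6}$$
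For worst-case noise, (6) holds because its left side is at most $2s\|D\|_\infty-\|D\|_1$.

Let $(\mu',Z')$ be feasible and $D=\mathcal F(\mu'-\mu)$. Then $Z'=Z-D$ on $O$, so $\|Z'\|_1-\|Z\|_1\ge-\sum_k\xi_k|D_k|$. By (5) and (6), the objective at $(\mu',Z')$ exceeds that at $(\mu,Z)$ by at least
$$(c-C\lambda\tau)\|D\|_{\mathcal A}+c\int\omega\,d|\mu'|+\Big(\frac{\lambda M}2-C\rho\Big)\frac{\|D\|_1}N .$$
For the stated range of $\lambda$, all three coefficients are positive. A minimizer therefore has $D=0$ and is supported in $T$. Injectivity gives $\mu'=\mu$, and then $Z'=Z$. ∎

## VII. Conclusion

With $s\le N/4$ randomly placed spikes, allowing arbitrary phases limits the program of [1] to order $N/\sqrt s$ sources, and this order is attained. At a constant fraction of spikes, no phase-blind convex penalties improve it.

Three restrictions remain. The guarantee uses an unoptimized separation constant $\Delta_0$ in place of the constant $3.36$ of [1]. It concerns $\mathrm P_{\rm TN}$ itself and not its semidefinite relaxation. Finally, Theorem III.2 does not cover penalties that depend on phases or on the data.

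## Appendix

### A. Proof of Lemma IV.2

Write $Q=\mathcal F^*q$. By Parseval's identity, $\|Q\|_\infty\ge\sqrt{|\Omega|}\ge\sqrt{s/2}$, except with probability $4/s$. This suffices when $L$ is bounded.

We may thus assume that $L$ exceeds a large constant. Then $M\le N/2$, so $s\ge\alpha m$ also in the case $m=N$. Put
$$p=s/N,\quad \delta_k=\mathbf 1_\Omega(k),\quad\sigma^2=Np(1-p)\ge s/2,\quad\theta=\min(L/2,\,s/8),\quad\beta=\sqrt\theta/\sigma\le1/2 .$$
Both $\theta$ and $N$ are large.

*Step 1: a test density.* Let $\chi_k(f)=\cos(2\pi k\cdot f)$. For $k\in J$ these functions are orthogonal and have mean zero. Define
$$U=\sum_k(\delta_k-p)\chi_k,\qquad E=\{f:U(f)\ge\sigma\sqrt\theta/8\}.$$
We bound the measure $|E|$ from below using the Riesz product
$$P=\prod_k\big(1+\beta(\delta_k-p)\chi_k\big)>0 .$$
Let $\Gamma(f,f')=N^{-1}\sum_k\chi_k(f)\chi_k(f')$. Then $|\Gamma|\le1$, $\iint\Gamma=0$ and $\iint\Gamma^2=1/(4N)$. Independence gives $\mathbb EP(f)=1$ and
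$$\mathbb EP(f)P(f')\le e^{\theta\Gamma}\le1+\theta\Gamma+e^\theta\Gamma^2 .$$
Since $e^\theta\le\sqrt{2N}$, it follows that $\operatorname{Var}\int P\le N^{-1/2}$. Also $\mathbb E\|P\|_2^2\le e^\theta$.

Under the probability measure $P(f)\,d\mathbb P$, the $\delta_k$ are independent with means $p+\beta p(1-p)\chi_k(f)$. Hence $U(f)$ has mean $\sigma\sqrt\theta\,\Gamma(f,f)$ and variance at most $3\sigma^2$. As a function of $f$, $\Gamma(f,f)$ has mean $1/2$ and variance $1/(8N)$, so it is at least $1/4$ outside a set of measure $2/N$. Chebyshev's inequality gives
$$\mathbb E\int_{E^c}P\le\frac2N+\frac{192}\theta .$$
Therefore, with probability at least $1-\epsilon/8$, we have $\int_EP\ge1/2$ and $\|P\|_2^2\le Ce^\theta$. On this event, Cauchy–Schwarz gives $|E|\ge ce^{-\theta}$.

The numbers $a_k=|E|^{-1}\int_E\chi_k$ depend only on $\Omega$. By the definition of $E$ and Bessel's inequality,
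$$\sum_k(\delta_k-p)a_k\ge\frac{\sqrt{s\theta}}{12},\qquad\|a\|_2^2\le Ce^\theta.\tag{7}$$

*Step 2: the free coefficients cannot compensate.* Given $\Omega$, each index outside $\Omega$ is observed independently with probability $p'=(m-s)/(N-s)\le m/N$. Thus
$$\mathbb E[\xi_k\mid\Omega]=(1+p')(\delta_k-p)-M/N .$$
By the inequalities of Markov and Chebyshev, the following hold outside a further event of probability $\epsilon/8$:
$$-\sum_k\xi_k\le M+C\sqrt s,\qquad\sum_{k\in O\setminus\Omega}a_k^2\le\frac{Cm}N\|a\|_2^2,$$
$$\sum_k\xi_ka_k\ge\frac{\sqrt{s\theta}}{12}-\Big(\frac M{\sqrt N}+C\sqrt{\frac mN}\Big)\|a\|_2 .$$

Now take any $q$ as in the lemma. If $\|Q\|_\infty>M$ we are done, so assume $\sqrt{s/2}\le\|Q\|_\infty\le M$. The array $x=\operatorname{Re}q-\xi$ is supported in $O\setminus\Omega$ and has entries in $[0,2]$. Hence
$$\|x\|_2^2\le2\sum_kx_k=2\operatorname{Re}Q(0)-2\sum_k\xi_k\le CM .$$
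Average $\operatorname{Re}(Q(f)+Q(-f))/2$ over $E$. Using (7), Cauchy–Schwarz and $1\le M\le m$, we get
$$\|Q\|_\infty\ge\sum_k(\xi_k+x_k)a_k\ge\frac{\sqrt{s\theta}}{12}-C\sqrt{\frac{Mm}N}\,e^{\theta/2}.$$
Since $M/N=2e^{-L}$ and $m\le s/\alpha$, the last term is at most $C\sqrt s\,e^{-L/4}$. For large $L$ we conclude that
$$\|Q\|_\infty\ge c\sqrt{s\theta}\ge c\min(\tau,s)\ge c\min(\tau,M).$$
Together with the Parseval bound, this proves (1). ∎

### B. Proof of Proposition VI.1

We use three standard results.

* **Maurey–Pisier inequality** [15]. Let $g,g'$ be independent standard Gaussian vectors, $G$ a Lipschitz map between Euclidean spaces with $\mathbb EG(g)=0$, and $\Theta$ a convex function. Then $\mathbb E\Theta(G(g))\le\mathbb E\Theta(\frac\pi2G'(g)g')$.
* **Sudakov–Fernique inequality** [16]. Of two Gaussian processes with the same mean function, the one with larger mean-square increments has the larger expected supremum.
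* **Talagrand's inequality**, in the form of [17]. Let $G$ be a countable supremum of sums $\sum_kh_k(\xi_k)$, where the $\xi_k$ are independent. Suppose the summands are centered and bounded by $2$, and each sum has variance at most $v$. Then $\mathbb P\{G\ge\mathbb EG+y\}\le\exp(-cy^2/(v+\mathbb EG+y))$ for $y>0$.

**Lemma B.1.** *Let $(\varphi_i)_{i\in I}$ be a finite real orthonormal system on a probability space, with $|\varphi_i|\le\sqrt2$. Write $\Phi x=\sum_ix_i\varphi_i$. For $A\subseteq I$ and $0<\gamma\le1$,*
$$\psi(A,\gamma):=\mathbb E\sup_{\|\Phi x\|_{L^1}\le1}\Big[\sum_{i\in A}g_ix_i-\gamma\|x\|_1\Big]\le14\sqrt{|A|\log(2/\gamma)} .$$

*Proof.* Let $\Psi$ be the best constant in place of $14$ for this system, over all $A$ and $\gamma$. It is finite, since $|x_i|\le\sqrt2$ on the feasible set. Write $\operatorname{soft}_t(y)=\operatorname{sgn}(y)(|y|-t)_+$. Fix a nonempty $A$ and put $X=\sum_{i\in A}g_i\varphi_i$. For feasible $x$,
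$$\sum_{i\in A}g_ix_i=\langle X,\Phi x\rangle\le t+\langle\operatorname{soft}_tX,\Phi x\rangle .$$
The map $g\mapsto(\langle\operatorname{soft}_tX,\varphi_i\rangle)_i$ is odd and Lipschitz. The Maurey–Pisier inequality gives
$$\psi(A,\gamma)\le t+\mathbb E\sup_x\Big[\frac\pi2\langle u,x\rangle-\gamma\|x\|_1\Big],\qquad u_i=\langle\mathbf 1_{\{|X|>t\}}X',\varphi_i\rangle,$$
where $X'$ is an independent copy of $X$. Given $g$, the vector $u$ is centered Gaussian with covariance at most the identity. At each point $X$ has variance at most $2|A|$, so Bessel's inequality yields
$$\mathbb E\|u\|_2^2\le4|A|e^{-t^2/(4|A|)} .$$

We now truncate the coefficients:
$$\frac\pi2\langle u,x\rangle\le\frac\gamma2\|x\|_1+\frac\pi2\langle\operatorname{soft}_{\gamma/\pi}u,x\rangle .$$
Apply the Maurey–Pisier inequality again, conditionally on $g$. It replaces $\operatorname{soft}_{\gamma/\pi}u$ by $\frac\pi2\mathbf 1_{A'}u'$, where $A'=\{i:|u_i|>\gamma/\pi\}$ and $u'$ is a conditionally independent copy of $u$. Adding a conditionally independent centered Gaussian vector makes $u'$ standard, and by Jensen's inequality this cannot decrease the expectation. Thus
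$$\psi(A,\gamma)\le t+\frac{\pi^2}4\,\mathbb E\,\psi(A',2\gamma/\pi^2).$$

Choose $t^2=4|A|\log(4000/\gamma^2)\le48|A|\log(2/\gamma)$. Then $\mathbb E|A'|\le(\pi/\gamma)^2\mathbb E\|u\|_2^2\le|A|/100$. Since $\log(\pi^2/\gamma)\le4\log(2/\gamma)$, we obtain
$$\psi(A,\gamma)\le\Big(7+\frac{\pi^2}{20}\Psi\Big)\sqrt{|A|\log(2/\gamma)} .$$
Hence $\Psi\le7+\Psi/2$. ∎

*The complex case.* For independent random signs $\varepsilon_k$ and $A\subseteq J$, the lemma implies
$$\mathbb E\sup_{\|\mathcal F^*y\|_{L^1}\le1}\Big[\sum_{k\in A}\varepsilon_k|y_k|-\gamma\|y\|_1\Big]\le C\sqrt{|A|\log(2/\gamma)}.\tag{8}$$
Indeed, Jensen's inequality replaces $\varepsilon_k$ by $\sqrt{\pi/2}\,g_k$. Sudakov–Fernique then replaces $g_k|y_k|$ by $g_k\operatorname{Re}y_k+g_k'\operatorname{Im}y_k$. For $x=(\operatorname{Re}y,\operatorname{Im}y)$, let $\Phi x$ equal $\sqrt2\operatorname{Re}\mathcal F^*y$ and $\sqrt2\operatorname{Im}\mathcal F^*y$ on two copies of $\mathbb T^2$, each of mass $1/2$. This system satisfies the hypotheses of Lemma B.1. Moreover, $\|\Phi x\|_{L^1}\le\|\mathcal F^*y\|_{L^1}$ and $\|x\|_1\le\sqrt2\|y\|_1$, which gives (8).

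*Windows.* To pass from the $L^1$ norm to the atomic norm, we localize inside $J$. For an integer interval $I$ and an integer $h\ge1$ with $|I|\le2h+1$, let
$$w(k)=(1-\operatorname{dist}(k,I)/h)_+ .$$
This is $h^{-1}$ times the convolution of the indicators of two intervals, of lengths $|I|+h-1$ and $h$. By Cauchy–Schwarz and Parseval, its Fourier transform has $L^1$ norm at most $\sqrt3$. So if $W$ is a tensor product of two such windows and is supported in $J$, then
$$\|\mathcal F^*(WD)\|_{L^1}\le3\|D\|_{\mathcal A},\qquad\frac1N\sum_{f\in\Lambda_n}|\mathcal F^*(WD)(f)|\le3\|D\|_{\mathcal A}.\tag{9}$$
The second bound follows in the same way from Parseval's identity on a translate of $\Lambda_n$.

Cover $\{1,\dots,n\}$ by the intervals $[u,\min(2u-1,\lceil n/2\rceil)]$, where $u=1,2,4,\dots$ and $u\le\lceil n/2\rceil$, together with their reflections. Take $h=\lceil u/2\rceil$. Before reflection, each window is supported in $[1,n]\cap(u/2,5u/2)$. Taking products, we obtain rectangles $B$ covering $J$ and windows $W_B$ satisfying (9), with
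$$W_B=1\text{ on }B,\qquad\sum_BW_B\le36,\qquad\sum_B\sqrt{|B|}\le C\sqrt N .$$

*Completion of the proof.* Let $\mathcal K=\{D:\|D\|_{\mathcal A}\le1,\ \|D\|_1\le t/\gamma\}$ and
$$G=\sup_{D\in\mathcal K}\sum_k(\xi_k-\mathbb E\xi_k)|D_k| .$$
By homogeneity it suffices to show that $G\le t$.

Let $\xi'$ be an independent copy of $\xi$ and $A=\{k:\xi_k\ne\xi'_k\}$, so that $\mathbb P\{k\in A\}\le2V/N$. Symmetrization and the contraction principle give
$$\mathbb EG\le2\,\mathbb E\sup_{\mathcal K}\sum_{k\in A}\varepsilon_k|D_k|\le\frac t4+2\,\mathbb E\sup_{\|D\|_{\mathcal A}\le1}\Big[\sum_{k\in A}\varepsilon_k|D_k|-\frac\gamma8\|D\|_1\Big].$$
Partition $A$ into sets $A_B\subseteq B$ and put $y_B=W_BD/3$. The last bracket is at most
$$3\sum_B\Big[\sum_{k\in A_B}\varepsilon_k|(y_B)_k|-\frac\gamma{288}\|y_B\|_1\Big].$$
By (8) and (9),
$$\mathbb EG\le\frac t4+C\sum_B\sqrt{\frac{V|B|}N\log\frac2\gamma}\le\frac t2 ,$$
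provided that the constant in the hypothesis on $t$ is large enough. On $\mathcal K$ we have $|D_k|\le1$, so each sum defining $G$ has variance at most $Vt/(\gamma N)$. Talagrand's inequality with $y=t/2$ finishes the proof. ∎

### C. Proof of Proposition VI.2

Steps 1 and 2 follow the interpolation method of [2] and its quantitative use in [18]. Let $b=\lfloor n/8\rfloor$. Translating $J$ multiplies all measures by one character and changes none of the quantities in (5). We may therefore assume that $J$ contains $\{k:\|k\|_\infty<4b\}$.

*Step 1: interpolation.* Let
$$K(f)=\prod_{l=1}^2\Big(\frac{\sin\pi bf^{(l)}}{b\sin\pi f^{(l)}}\Big)^4,\qquad f=(f^{(1)},f^{(2)}).$$
Its Fourier coefficients lie in $[0,b^{-2}]$ and vanish for $\|k\|_\infty\ge2b$. We have $K(0)=1$, $\nabla K(0)=0$ and $\nabla^2K(0)=-\kappa_0n^2I$, with $\kappa_0\asymp1$. Elementary estimates for the Dirichlet kernel give
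$$0\le K(f)\le1-c\min(1,n^2|f|^2),\qquad|\nabla^dK(f)|\le Cn^d(1+n|f|)^{-4}\quad(0\le d\le3).$$
For separated $T=\{f_i\}$, let $\mathcal P_T$ consist of the polynomials
$$Q(f)=\sum_i\big[u_iK(f-f_i)+n^{-1}v_i\cdot\nabla K(f-f_i)\big],\qquad|u_i|\le1,\ \|v_i\|_\infty\le1 .$$
Define $e_T(D)=\sup\{\langle q,D\rangle:\mathcal F^*q\in\mathcal P_T\}$.

If $f_i$ is a point of $T$ nearest to $f$, counting points in annuli gives
$$\sum_{l\ne i}(1+n|f-f_l|)^{-4}\le C\Delta_0^{-4}.\tag{10}$$
Thus the map $(u_i,v_i)_i\mapsto(Q(f_i),n^{-1}\nabla Q(f_i))_i$ differs from $(u_i,-\kappa_0v_i)_i$ by $O(\Delta_0^{-4})$ in $\ell_\infty$ operator norm. For large $\Delta_0$ it has a bounded inverse. In particular, arbitrary values can be interpolated on $T$, which proves the injectivity claim.

*Step 2: growth of the TV norm.* Interpolate the signs $h_i$ of $\mu$ with zero gradients. The resulting $Q\in C\mathcal P_T$ has $|u_i-h_i|+\|v_i\|_\infty\le C\Delta_0^{-4}$.

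The difference $Q-h_iK(\cdot-f_i)$ vanishes at $f_i$ together with its gradient. Wherever $f_i$ is a nearest point of $T$, (10) bounds this difference by $C\Delta_0^{-4}$ and its second derivatives by $C\Delta_0^{-4}n^2$. Its modulus is therefore at most $C\Delta_0^{-4}\omega$ there. Fixing $\Delta_0$ large enough, we get $|Q|\le1-c\omega$ everywhere. Integrating $\bar Q$ against $\mu'$ yields
$$\|\mu'\|_{\rm TV}-\|\mu\|_{\rm TV}\ge c\int\omega\,d|\mu'|-Ce_T(D).\tag{11}$$

Next let $P=\mathcal F^*q$ with $\|P\|_\infty\le1$. Bernstein's inequality bounds its first and second derivatives by $Cn$ and $Cn^2$. Some $Q_P\in C\mathcal P_T$ matches its values and gradients on $T$, so $|P-Q_P|\le C\omega$. Integrating against $\mu'-\mu$ and maximizing over $P$ gives
$$\|D\|_{\mathcal A}\le C\int\omega\,d|\mu'|+Ce_T(D).$$
Combined with (11), this gives numerical constants $c_0,C_0$ with
$$\|\mu'\|_{\rm TV}-\|\mu\|_{\rm TV}\ge c_0\Big(\|D\|_{\mathcal A}+\int\omega\,d|\mu'|\Big)-C_0e_T(D).\tag{12}$$

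*Step 3: arbitrary sources.* The Fourier coefficients of every member of $\mathcal P_T$ are bounded by $C|T|/N$. Hence $e_T(D)\le Cr\|D\|_1/N$, and (5) follows.

*Step 4: scattered sources.* Let $W$ be the product window of Appendix B with $I=[-2b,2b]$ and $h=2b$. For $z\in\Lambda_n$ put $x(z)=N^{-1}\mathcal F^*(WD)(z)$. By (9), $\sum_z|x(z)|\le3\|D\|_{\mathcal A}$. For $Q=\mathcal F^*q\in\mathcal P_T$, discrete Fourier inversion gives
$$\langle q,D\rangle=\langle q,WD\rangle=\operatorname{Re}\sum_{z\in\Lambda_n}\overline{Q(z)}\,x(z).$$
Distinct points of $T$ lie within $1/n$ of distinct points of $T_0$. So $|Q(z)|\le C\sum_{z_0\in T_0}(1+n|z-z_0|)^{-4}$, and therefore
$$e_T(D)\le C\max_{z\in\Lambda_n}\sum_{z_0\in T_0}|x(z_0+z)| .$$

For each $z$, the array $l\mapsto x(l/n+z)$ is a sum of sinusoids with total amplitude at most $\|D\|_1/N$. Its atomic norm is thus at most $\|D\|_1/N$. Apply Proposition VI.1 to the indicator of $T_0$, with $V=r\le\gamma N$. With probability at least $1-e^{-c\sqrt r}$, simultaneously for all $D$ and all supports $T$ in the model,
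$$e_T(D)\le C\gamma\|D\|_{\mathcal A}+C\sqrt{r\log(2/\gamma)}\,\frac{\|D\|_1}N .$$
Choose the numerical constant $\gamma$ so small that $C_0C\gamma\le c_0/2$. Then (12) gives (5). ∎
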